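\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hr}{\mathscr{H}}
\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\renewcommand{\j}{\hat{\jmath}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\d}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\csch}{csch}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Frequency-Domain Bounds with Optimal Constants for Uniform Multiconductor Transmission Lines}
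\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a uniform passive transmission line with $n$ conductors, length $d$ and resistance matrix $\Rb\succeq r\I_n\succ0$ has an admittance matrix of $\Hi$ norm at most $\sqrt2\,\eta+4n/(rd)$. Here $\eta$ is the supremum of the norm of the characteristic admittance on the positive real axis. The constant $4n$ is optimal for every $n$, and $\sqrt2$ is optimal for every $n\ge2$. For $n\ge2$ and all $\eta,r,d$, the bound is within a factor $1+2/n$ of the worst case. It holds for constant line parameters, and also with skin effect and dielectric relaxation. If the conductance matrix is positive definite as well, a second bound is independent of $n$. Dual results hold for the impedance matrix. These estimates replace the exponentially growing bounds of Selvaratnam et al. For constant parameters, we also give the exact exponential growth rate of the chain and ABCD matrices.
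\end{abstract}

\section{Introduction}

A uniform multiconductor line is described by its inductance, capacitance, resistance and conductance matrices $\Lb,\Cb,\Rb,\Gb\in\R^{n\times n}$, taken per unit length~\cite{paul}. Its port voltages and currents are related by irrational transfer matrices, whose size over a right half-plane governs gain, causality and delay. The line matrices need not commute, so the scalar formulae do not reveal this size.

Selvaratnam, Moreschini, Das, Parisini and Sandberg~\cite{source} bound the ABCD matrix $\Xi$ and the admittance matrix $Y$ of a line of length $d$ without assuming diagonalizability. Their Theorems 2 and 3 give
\begin{align}
\|\Xi(s,d)\|&\le\kappa e^{\frac{|d|}{\nu}(|\Re s|+\theta)},\label{eq:oldXi}\\
\|Y(s,d)\|&\le Me^{\frac{nd}{\nu}(\Re s+\theta)},\label{eq:oldY}
\end{align}
where $\kappa,\nu,\theta$ are recalled in Section~\ref{sec:growthXi}. The second bound holds on suitable right half-planes, for $d$ bounded away from zero and with an unspecified $M$. The impedance matrix obeys the same bound.

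Other work gives qualitative information. The immittance matrices of a passive line are positive-real~\cite{civalleri}, which does not make them bounded. For constant parameters with $\Rb,\Gb\succ0$, boundedness can be deduced by combining the well-posedness of hyperbolic boundary control systems~\cite{zwart} with exponential stability~\cite{gernandt}. Sufficient conditions for bounded-input bounded-output stability of such systems appear in~\cite{bibo}. These results do not say how large the gain can be in terms of the line parameters and the number of conductors.

That question is the subject of this paper. Let $Y_c$ be the characteristic admittance, and let $\eta:=\sup_{t>0}\|Y_c(t)\|$. For a passive line with $\Rb\succeq r\I_n\succ0$, we prove
\begin{equation}
\sup_{\Re s>0}\|Y(s,d)\|\le\sqrt2\,\eta+\frac{4n}{rd}.\label{eq:main}
\end{equation}
The conductance may be singular or zero, and the parameters may depend on frequency as in Assumption~\ref{ass:passive} below. For constant parameters, $\eta^2\le\max\{\lmax(\Lb^{-1}\Cb),\lmax(\Rb^{-1}\Gb)\}$. When $n\ge2$, neither constant in \eqref{eq:main} can be lowered, even if the other is raised. Indeed, for all $\eta,r,d$, the worst-case gain lies within $8/(rd)$ of the bound. Under the hypotheses of~\cite{source}, which allow indefinite $\Rb$ and $\Gb$, the exponential in \eqref{eq:oldY} is removed, and $M$ is replaced by an explicit constant that does not involve $n$.

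The proof of \eqref{eq:main} treats the admittance of a finite line as a Riemann sum whose integral is $Y_c$. This integral is Drury's geometric mean of accretive matrices~\cite{drury}. After a rotation through half the argument of $s$, it is controlled by an inequality of the kind proved by Lin and Sun~\cite{linsun}; see also~\cite{bedrani}. The quadrature error is controlled by counting the level crossings of a rational function. We borrow that device from work on the Kreiss matrix theorem~\cite{leveque,spijker,wegert}. To our knowledge, the resulting gain bounds and the lines that show their optimality are new.

Section~\ref{sec:chain} sets out the model and sharpens \eqref{eq:oldXi} by standard methods. Section~\ref{sec:adm} contains the main results, Theorems~\ref{thm:adm} and~\ref{thm:sharp}. Section~\ref{sec:imp} transfers them to the impedance matrix, and Section~\ref{sec:concl} concludes.

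\subsection{Preliminaries}
\subsubsection{Sets and numbers}
The imaginary unit is $\j$. The open right half-plane is $\C^+$, and its closure is $\overline{\C^+}$.

\subsubsection{Linear algebra}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_1$ for the first standard basis vector in any dimension, and $\preceq$ for the semidefinite order. The Hermitian part of $A$ is $\Hr(A):=(A+A^*)/2$. If $\Hr(A)\succ0$, then $A$ is invertible. For any invertible $A$,
\begin{equation}
\Hr(A)=A^*\Hr(A^{-1})A.\label{eq:Hinv}
\end{equation}
Differentiating $\|e^{\zeta A}u\|^2$ in $\zeta$ shows, for any square $A$, that
\begin{equation}
\|e^{A}\|\le e^{\lmax\Hr(A)}.\label{eq:lognorm}
\end{equation}
A matrix $A$ with no eigenvalue in $(-\infty,0]$ has exactly one square root $\sqrt A$ with spectrum in $\C^+$~\cite[Theorem 1.29]{higham}.

\subsubsection{Functions}
The space $\Hi$ consists of the bounded analytic matrix functions on $\C^+$, with supremum norm $\|\cdot\|_\infty$. This norm is the $\mathcal L_2$ gain of the associated causal system. By the Cauchy integral formula, a series or integral of analytic functions that converges locally uniformly on $\C^+$ may be evaluated at any matrix with spectrum in $\C^+$.

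\section{Chain and ABCD matrices}\label{sec:chain}
\subsection{Transmission line dynamics}
For a line initially at rest, the Laplace transforms of the voltages and currents at position $\zeta$ satisfy
\begin{equation*}
\frac{\partial}{\partial\zeta}\begin{bmatrix}V\\I\end{bmatrix}
=-\begin{bmatrix}0&z(s)\\y(s)&0\end{bmatrix}\begin{bmatrix}V\\I\end{bmatrix},
\end{equation*}
where $z$ and $y$ are the series impedance and shunt admittance per unit length. The \emph{ABCD matrix}
\begin{equation*}
\Xi(s,d):=e^{d\begin{bsmallmatrix}0&z(s)\\y(s)&0\end{bsmallmatrix}}
=\begin{bmatrix}A_d(s)&B_d(s)\\C_d(s)&D_d(s)\end{bmatrix}
\end{equation*}
maps the values $(V_{\rm out},I_{\rm out})$ at $\zeta=d$ to the values $(V_{\rm in},I_{\rm in})$ at $\zeta=0$. Its inverse $\Xi(s,-d)$ is the \emph{chain matrix}.

Two models are considered. The first is that of~\cite{source}.

\begin{assumption}[Constant line]\label{ass:const}
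We have $z(s)=\Lb s+\Rb$ and $y(s)=\Cb s+\Gb$, with real symmetric $n\times n$ coefficients and $\Lb,\Cb\succ0$.
\end{assumption}

\begin{assumption}[Passive line]\label{ass:passive}
For $s\in\C\setminus(-\infty,0]$,
\begin{align*}
z(s)&=\Lb s+\Rb+\int\frac{s}{s+\xi}\,\mathbf M(\xi)\d\varrho(\xi),\\
y(s)&=\Cb s+\Gb+\int\frac{s}{s+\xi}\,\mathbf N(\xi)\d\varrho(\xi).
\end{align*}
All coefficients are real symmetric $n\times n$ matrices, with $\Lb,\Cb\succ0$ and $\Rb,\Gb,\mathbf M(\xi),\mathbf N(\xi)\succeq0$. Here $\varrho$ is a positive measure on $(0,\infty)$ for which $\mathbf M(\xi)/(1+\xi)$ and $\mathbf N(\xi)/(1+\xi)$ are integrable.
\end{assumption}

The term \emph{passive} always refers to Assumption~\ref{ass:passive}. A constant line is passive when $\Rb,\Gb\succeq0$. Point masses of $\varrho$ give Debye relaxation terms. The identity $\sqrt s=\frac1\pi\int_0^\infty\frac{s}{s+\xi}\xi^{-1/2}\d\xi$ shows that the skin-effect term $\mathbf K\sqrt s$, with real $\mathbf K\succeq0$, is also allowed. In both models, set
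\begin{equation*}
\tau_-:=\sqrt{\lmin(\Lb\Cb)},\qquad\tau_+:=\sqrt{\lmax(\Lb\Cb)}.
\end{equation*}

\subsection{Blockwise decomposition of ABCD matrix}
The blocks of $\Xi$ involve a matrix square root. We use the following version of Drury's integral formula~\cite{drury}.

\begin{lemma}\label{lem:mean}
Let $A,B\in\C^{n\times n}$, with $\Hr(A)\succ0$, $\Hr(B)\succeq0$ and $B$ invertible. Then $AB$ has no eigenvalue in $(-\infty,0]$, and
\begin{equation}
X:=B\sqrt{AB}^{-1}=\frac1\pi\int_\R(A+k^2B^{-1})^{-1}\d k\label{eq:mean}
\end{equation}
satisfies $XAX=B$. If $A,B\succ0$, then $X\succ0$ and $\|X\|^2\le\lmax(A^{-1}B)$.
\end{lemma}
\begin{proof}
For $k\in\R$, \eqref{eq:Hinv} gives $\Hr(A+k^2B^{-1})\succeq\Hr(A)\succ0$. Hence $AB+k^2\I_n=(A+k^2B^{-1})B$ is invertible. To obtain \eqref{eq:mean}, evaluate $\gamma^{-1}=\frac1\pi\int_\R(\gamma^2+k^2)^{-1}\d k$ at $\sqrt{AB}$. The identity $XAX=B$ is immediate. If $A,B\succ0$, the integrand is positive definite, and so is $X$. An eigenvector $u$ of $X$ for the eigenvalue $\|X\|$ then satisfies $\|X\|^2u^*Au=u^*Bu$.
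\end{proof}

Consider a passive line and $s\in\overline{\C^+}\setminus\{0\}$. The numbers $s/(s+\xi)$, $1/(s+\xi)$ and $1/s$ have nonnegative real parts. Therefore
\begin{equation}
\Hr(z(s))\succeq\Lb\Re s+\Rb,\quad\Hr(y(s))\succeq\Cb\Re s+\Gb,\label{eq:real}
\end{equation}
and $y(s)$ is invertible because $\Hr(y(s)/s)\succeq\Cb$. Lemma~\ref{lem:mean} thus applies to $z(s)$ and $y(s)$ on
\begin{equation*}
\Omega:=\{s\in\overline{\C^+}\setminus\{0\}\mid\Hr(z(s))\succ0\}.
\end{equation*}
This set contains $\C^+$, and equals $\overline{\C^+}\setminus\{0\}$ if $\Rb\succ0$. On $\Omega$, define the \emph{propagation matrix} and the \emph{characteristic admittance} by
\begin{equation*}
\Gamma(s):=\sqrt{z(s)y(s)},\qquad Y_c(s):=y(s)\Gamma(s)^{-1}.
\end{equation*}
Omitting the argument $s$, we have
\begin{equation}
zY_c=\Gamma,\qquad Y_c\Gamma=y.\label{eq:ric}
\end{equation}
The decomposition in~\cite[Theorem 1]{source} takes the following form.

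\begin{proposition}\label{prop:blocks}
Under Assumption~\ref{ass:passive}, for $s\in\Omega$ and $d\in\R$,
\begin{equation*}
\Xi(s,d)=\begin{bmatrix}\cosh(d\Gamma)&\sinh(d\Gamma)Y_c^{-1}\\Y_c\sinh(d\Gamma)&Y_c\cosh(d\Gamma)Y_c^{-1}\end{bmatrix}.
\end{equation*}
\end{proposition}
\begin{proof}
By \eqref{eq:ric}, $\begin{bsmallmatrix}0&z\\y&0\end{bsmallmatrix}=T\begin{bsmallmatrix}0&\Gamma\\\Gamma&0\end{bsmallmatrix}T^{-1}$ with $T=\diag(\I_n,Y_c)$. Multiply by $d$ and exponentiate.
\end{proof}

\subsection{Growth bounds}\label{sec:growthXi}
This subsection concerns constant lines. The parameters in \eqref{eq:oldXi} are $\nu=1/(\kappa c_1)$ and $\theta=c_0/c_1$, where $c_0:=\max\{\|\Rb\|,\|\Gb\|\}$, $c_1:=\max\{\|\Lb\|,\|\Cb\|\}$ and
\begin{equation*}
\kappa:=\sup_{\omega\in\R}\|e^{\j\omega E}\|,\qquad E:=\begin{bsmallmatrix}0&\Lb\\\Cb&0\end{bsmallmatrix}.
\end{equation*}
A better exponent results from balancing voltages against currents. By Lemma~\ref{lem:mean}, $Y_0:=\Cb\sqrt{\Lb\Cb}^{-1}\succ0$ and $Y_0\Lb Y_0=\Cb$. Define
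\begin{gather*}
\Lambda:=Y_0^{1/2}\Lb Y_0^{1/2}=Y_0^{-1/2}\Cb Y_0^{-1/2},\\
\hat\Rb:=Y_0^{1/2}\Rb Y_0^{1/2},\qquad\hat\Gb:=Y_0^{-1/2}\Gb Y_0^{-1/2},\\
\kappa_0:=\max\{\|Y_0\|,\|Y_0^{-1}\|\},\quad b:=\max\{\|\hat\Rb\|,\|\hat\Gb\|\}.
\end{gather*}
Since $\Lambda^2$ is similar to $\Lb\Cb$, the extreme eigenvalues of $\Lambda$ are $\tau_\pm$.

\begin{theorem}[Growth of ABCD matrix]\label{thm:Xi}
Under Assumption~\ref{ass:const}, for all $s\in\C$ and $d\in\R$,
\begin{equation}
e^{-4nb|d|}\le\frac{\|\Xi(s,d)\|}{e^{\tau_+|d||\Re s|}}
\le\min\big\{\kappa_0e^{\frac{|d|}2\|\hat\Rb+\hat\Gb\|},\,\kappa e^{\kappa c_0|d|}\big\}.\label{eq:Xi}
\end{equation}
\end{theorem}
\begin{proof}
Let $S:=\diag(Y_0^{1/2},Y_0^{-1/2})$, so that $\|S\|\|S^{-1}\|=\kappa_0$. Then $S\,\Xi(s,d)S^{-1}=e^{d(N_0+N_1)}$, where
\begin{equation*}
N_0:=s\begin{bmatrix}0&\Lambda\\\Lambda&0\end{bmatrix},\qquad
N_1:=\begin{bmatrix}0&\hat\Rb\\\hat\Gb&0\end{bmatrix}.
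\end{equation*}
We have $\|\Hr(N_0)\|=\tau_+|\Re s|$ and $\|\Hr(N_1)\|=\|\hat\Rb+\hat\Gb\|/2$. The first upper bound follows from \eqref{eq:lognorm}.

Applied to the lossless line, that bound shows that the entire functions $w\mapsto e^{-\tau_+w}e^{\pm wE}$ are bounded on $\overline{\C^+}$. By the Phragm\'en--Lindel\"of principle, their norms there are at most $\kappa$. Thus $\|e^{\zeta sE}\|\le\kappa e^{\tau_+|\zeta||\Re s|}$ for real $\zeta$. The losses perturb $sE$ by a matrix of norm $c_0$, so variation of constants and Gr\"onwall's inequality give the second upper bound.

Finally, $N_0$ is normal and $\|N_1\|=b$. For $0\le t\le1$, the spectrum of $N_0+tN_1$ therefore lies in the $2n$ closed discs of radius $b$ centred at the eigenvalues of $N_0$. Each connected component of their union has diameter at most $4nb$. By continuity in $t$, the matrix $N_0+N_1$ has an eigenvalue within $4nb$ of each of $\pm s\tau_+$. The lower bound follows because the norm of $\Xi$ dominates its spectral radius.
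\end{proof}

\begin{remark}[Exact rate]
Since $\tau_+\le c_1\le1/\nu$, Theorem~\ref{thm:Xi} implies \eqref{eq:oldXi}. Its lower bound shows that $e^{-Ts}\Xi(s,d)$ belongs to $\Hi$ exactly when $T\ge\tau_+|d|$, the transit time of the slowest lossless mode.
\end{remark}

\section{The admittance matrix}\label{sec:adm}
Assumption~\ref{ass:passive} holds throughout this section, except in Corollary~\ref{cor:const}, and $d>0$.

\subsection{Derivation}
The admittance matrix maps $(V_{\rm in},V_{\rm out})$ to $(I_{\rm in},-I_{\rm out})$. For $s\in\Omega$, the spectrum of $d\Gamma$ lies in $\C^+$, where $\sinh$ has no zeros. Hence $B_d$ is invertible, with $B_d^{-1}=Y_c\csch(d\Gamma)$. Solving for the currents in Proposition~\ref{prop:blocks} gives
\begin{equation*}
Y(s,d)=\begin{bmatrix}Y_c\coth(d\Gamma)&-Y_c\csch(d\Gamma)\\-Y_c\csch(d\Gamma)&Y_c\coth(d\Gamma)\end{bmatrix}.
\end{equation*}
Its blocks are $D_dB_d^{-1}$ and $-B_d^{-1}$, so $Y(\cdot,d)$ is analytic on $\C^+$ and continuous on $\Omega$. Passing to the difference and sum of the port variables, as in the folded line of~\cite{folded}, is a fixed orthogonal change of basis. It turns $Y$ into $\diag(Y_+,Y_-)$, where
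\begin{equation*}
Y_+:=Y_c\coth(d\Gamma/2),\qquad Y_-:=Y_c\tanh(d\Gamma/2).
\end{equation*}
In particular,
\begin{equation}
\|Y\|=\max\{\|Y_+\|,\|Y_-\|\}.\label{eq:fold}
\end{equation}

The matrices $Y_c$ and $Y_\pm$ can all be expressed through
\begin{equation*}
F(s,k):=\big(z(s)+k^2y(s)^{-1}\big)^{-1},\qquad k\in\R.
\end{equation*}
Modal series like those below are used for simulation in~\cite{antonini}.

\begin{lemma}\label{lem:modal}
For $s\in\Omega$, we have $Y_c(s)=\frac1\pi\int_\R F(s,k)\d k$ and
\begin{equation*}
Y_+=\frac2d\sum_{m\in2\mathbb Z}F\Big(s,\frac{m\pi}d\Big),\quad
Y_-=\frac2d\sum_{m\in2\mathbb Z+1}\!\!F\Big(s,\frac{m\pi}d\Big).
\end{equation*}
\end{lemma}
\begin{proof}
The integral is \eqref{eq:mean}. By the partial fraction expansions of $\coth$ and $\tanh$, the sum $\frac2d\sum_m(\gamma^2+m^2\pi^2/d^2)^{-1}$ equals $\gamma^{-1}\coth(d\gamma/2)$ over even $m$, and $\gamma^{-1}\tanh(d\gamma/2)$ over odd $m$. Evaluate at $\Gamma$, multiply on the left by $y$, and use $F=y(\Gamma^2+k^2\I_n)^{-1}$.
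\end{proof}

\subsection{Growth bounds}
We first bound $Y_c$, and then the differences $Y_\pm-Y_c$. Both steps use a matrix analogue of the disc with diameter $[0,P]$.

\begin{defn}[Matrix disc]
For $P\succeq0$, let $\D(P)$ be the set of $A\in\C^{n\times n}$ such that, for all $u,w\in\C^n$,
\begin{equation*}
|u^*(2A-P)w|\le(u^*Pu)^{1/2}(w^*Pw)^{1/2}.
\end{equation*}
\end{defn}

\begin{lemma}\label{lem:disc}
Matrix discs have the following properties.
\begin{enumerate}
\item If $A\in\D(P)$, then $\|A\|\le\|P\|$.
\item The relation $A\in\D(P)$ is preserved under sums and absolutely convergent integrals of pairs $(A,P)$.
\item If $P\succ0$ and $A$ is invertible, then $A\in\D(P)$ if and only if $\Hr(A^{-1})\succeq P^{-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first property follows from the triangle inequality, and the second from the Cauchy--Schwarz inequality. For the third, congruence by $P^{-1/2}$ reduces the claim to $P=\I_n$. Now $\|2A-\I_n\|\le1$ is equivalent to $A^*A\preceq\Hr(A)$, which by \eqref{eq:Hinv} is equivalent to $\I_n\preceq\Hr(A^{-1})$.
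\end{proof}

Multiplying $z$ and $y$ by a suitable common phase leaves $Y_c$ unchanged. This allows a complex frequency $s$ to be compared with the real number $|s|$, even on the imaginary axis.

\begin{lemma}\label{lem:rot}
Let $s\in\Omega$, $\phi:=\frac12\arg s$ and $c:=\cos\phi$. Then
\begin{equation*}
Y_c(s)\in\D\big(Y_c(|s|)/c\big).
\end{equation*}
\end{lemma}
\begin{proof}
Let $g(s)$ be one of $1$, $s$ and $s/(s+\xi)$, and put $a:=e^{-\j\phi}g(s)/g(|s|)$. In the three cases, $1/a$ equals
\begin{equation*}
e^{\j\phi},\qquad e^{-\j\phi},\qquad\frac{|s|e^{\j\phi}+\xi e^{-\j\phi}}{|s|+\xi}.
\end{equation*}
Thus $\Re(1/a)=c$ and $|a|\ge1$. It follows that $\Re a=c|a|^2\ge c$ and $|2a-1/c|=1/c$. For every $Q\succeq0$, we therefore have $\Hr(aQ)\succeq cQ$ and $aQ\in\D(Q/c)$.

Let $\tilde z:=e^{-\j\phi}z(s)$ and $\tilde y:=e^{-\j\phi}y(s)$. Adding up the terms in Assumption~\ref{ass:passive} gives $\Hr(\tilde z)\succeq c\,z(|s|)$, $\Hr(\tilde y)\succeq c\,y(|s|)$ and $\tilde y\in\D(y(|s|)/c)$. By Lemma~\ref{lem:disc}, $\Hr(\tilde y^{-1})\succeq c\,y(|s|)^{-1}$. Hence $\Hr(\tilde z+k^2\tilde y^{-1})\succeq cF(|s|,k)^{-1}$, or equivalently
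\begin{equation}
(\tilde z+k^2\tilde y^{-1})^{-1}\in\D\big(F(|s|,k)/c\big).\label{eq:rotF}
\end{equation}

For $\psi$ between $0$ and $\phi$, the number $e^{-\j\psi}$ is a nonnegative combination of $1$ and $e^{-\j\phi}$. So Lemma~\ref{lem:mean} applies to $e^{-\j\psi}z(s)$ and $e^{-\j\psi}y(s)$, and $e^{-\j\psi}\Gamma(s)$ has no eigenvalue on the imaginary axis. By continuity in $\psi$, its spectrum stays in $\C^+$. Thus $\sqrt{\tilde z\tilde y}=e^{-\j\phi}\Gamma(s)$ and $\tilde y\sqrt{\tilde z\tilde y}^{-1}=Y_c(s)$. Now integrate \eqref{eq:rotF} over $k$ and use \eqref{eq:mean}.
\end{proof}

The final integration is a form of the Lin--Sun inequality~\cite{linsun}, by which the Hermitian part of a geometric mean dominates the geometric mean of the Hermitian parts.

For $s\in\Omega$, define
\begin{gather*}
h(s):=\frac{\|Y_c(|s|)\|}{\cos(\frac12\arg s)},\qquad r(s):=\lmin\Hr(z(s)),\\
\mu(s):=\sqrt{\lmin\big(\Hr(z(s))\Hr(y(s))\big)}.
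\end{gather*}
Also set
\begin{equation*}
\eta:=\sup_{t>0}\|Y_c(t)\|,\quad r_0:=\lmin(\Rb),\quad\mu_0:=\sqrt{\lmin(\Rb\Gb)}.
\end{equation*}
Since $|\arg s|\le\pi/2$, Lemma~\ref{lem:rot} gives
\begin{equation}
\|Y_c(s)\|\le h(s)\le\sqrt2\,\eta.\label{eq:Yc}
\end{equation}

By Lemma~\ref{lem:modal}, $Y_\pm$ are midpoint sums for the integral $Y_c$. The integrand can have arbitrarily narrow peaks, but their height is limited by the resistance, and their number by $n$.

\begin{lemma}\label{lem:quad}
For $s\in\Omega$,
\begin{equation*}
\|Y_\pm(s,d)-Y_c(s)\|\le\frac{4n}{r(s)\,d}.
\end{equation*}
\end{lemma}
\begin{proof}
Fix unit vectors $u,w$, and let $f(k):=\Re(u^*F(s,k)w)$. Since $\Hr(F^{-1})\succeq r(s)\I_n$, Lemma~\ref{lem:disc} gives $F\in\D(\I_n/r(s))$. All values of $f$ therefore lie in the interval of length $1/r(s)$ centred at $\Re(u^*w)/(2r(s))$.

The polynomial $q(k):=\det(zy+k^2\I_n)$ has degree $2n$ and no real zeros. Cramer's rule, applied to $F=y(zy+k^2\I_n)^{-1}$, shows that $f=p/|q|^2$ on $\R$ for a real polynomial $p$ of degree less than $4n$. So $f$ takes each nonzero value at most $4n$ times. Splitting $\R$ into finitely many intervals on which $f$ is monotone, we obtain
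\begin{equation}
\int_\R|f'(k)|\d k=\int_\R\#\{k\mid f(k)=\lambda\}\d\lambda\le\frac{4n}{r(s)}.\label{eq:var}
\end{equation}

Let $J$ be the interval of length $2\pi/d$ centred at $k_0=m\pi/d$. On each half of $J$, the difference $|f(k)-f(k_0)|$ is at most the variation of $f$ on that half. Hence
\begin{equation*}
\Big|\frac2df(k_0)-\frac1\pi\int_Jf(k)\d k\Big|\le\frac1d\int_J|f'(k)|\d k.
\end{equation*}
The intervals with even $m$ tile $\R$, as do those with odd $m$. Summing, and using Lemma~\ref{lem:modal} and \eqref{eq:var}, gives $\Re(u^*(Y_\pm-Y_c)w)\le4n/(r(s)d)$. Take the supremum over $u$ and $w$.
\end{proof}

When there are shunt losses too, the factor $n$ can be avoided by following the decay of a travelling wave. The relevant rate is $\mu(s)$.

\begin{lemma}\label{lem:mu}
For $A,B\succeq0$, the largest $\mu\ge0$ such that
\begin{equation}
\forall u,v\in\C^n,\quad u^*Au+v^*Bv\ge2\mu\Re(v^*u)\label{eq:amgm}
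\end{equation}
is $\sqrt{\lmin(AB)}$. Consequently, $\mu(s)\ge\tau_-\Re s+\mu_0$ on $\Omega$.
\end{lemma}
\begin{proof}
If $A$ is singular, take $0\ne u\in\ker A$ and $v=\epsilon u$ with $\epsilon\to0^+$. This forces $\mu=0=\lmin(AB)$. If $A\succ0$, minimising over $u$ turns \eqref{eq:amgm} into $B\succeq\mu^2A^{-1}$, that is, $\mu^2\le\lmin(AB)$. For the last claim, add \eqref{eq:amgm} for $(\Rb,\Gb)$ to $\Re s$ times \eqref{eq:amgm} for $(\Lb,\Cb)$, and use \eqref{eq:real}.
\end{proof}

Measuring a wave by the power it carries gives decay at this rate, with the same prefactor as in \eqref{eq:Yc}.

\begin{lemma}\label{lem:decay}
For $s\in\Omega$ and $\zeta\ge0$,
\begin{equation*}
\|Y_c(s)e^{-\zeta\Gamma(s)}\|\le h(s)e^{-\zeta\mu(s)}.
\end{equation*}
\end{lemma}
\begin{proof}
Write $X:=Y_c(s)$ and $H:=\Hr(X)$. Lemmas~\ref{lem:disc} and~\ref{lem:rot} give $\|H\|\le h(s)$ and $\Hr(X^{-1})\succeq\I_n/h(s)$. By \eqref{eq:Hinv}, $H\succ0$ and $XH^{-1}X^*=\Hr(X^{-1})^{-1}$. Thus
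\begin{equation}
\|XH^{-1/2}\|\,\|H^{1/2}\|\le h(s).\label{eq:factors}
\end{equation}
By \eqref{eq:ric}, $2H\Gamma=y+X^*zX$. For any $v$, apply \eqref{eq:amgm} with $u=Xv$ to get
\begin{align*}
2\Re(v^*H\Gamma v)&=v^*\Hr(y)v+u^*\Hr(z)u\\
&\ge2\mu(s)\Re(v^*Xv)=2\mu(s)\,v^*Hv.
\end{align*}
So $\hat\Gamma:=H^{1/2}\Gamma H^{-1/2}$ satisfies $\Hr(\hat\Gamma)\succeq\mu(s)\I_n$. Since $Xe^{-\zeta\Gamma}=XH^{-1/2}e^{-\zeta\hat\Gamma}H^{1/2}$, the claim follows from \eqref{eq:lognorm} and \eqref{eq:factors}.
\end{proof}

These estimates combine to give the main result.

\begin{theorem}[Admittance]\label{thm:adm}
Under Assumption~\ref{ass:passive}, the following hold for every $d>0$.
\begin{enumerate}
\item For all $s\in\Omega$,
\begin{equation}
\|Y(s,d)\|\le h(s)+\frac{4n}{r(s)\,d}.\label{eq:pt1}
\end{equation}
\item For all $s\in\Omega$ with $\mu(s)>0$, and in particular on $\C^+$,
\begin{align}
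\|Y(s,d)\|&\le h(s)\coth\big(d\mu(s)/2\big),\label{eq:pt2}\\
\|B_d(s)^{-1}\|&\le h(s)\csch\big(d\mu(s)\big).\label{eq:pt3}
\end{align}
\item $Y(\cdot,d)\in\Hi$ if and only if $\Rb\succ0$. In that case $\eta<\infty$ and
\begin{equation}
\max\Big\{\eta,\frac2{r_0d}\Big\}\le\|Y(\cdot,d)\|_\infty\le\sqrt2\,\eta+\frac{4n}{r_0d}.\label{eq:gain}
\end{equation}
\item If $\Rb,\Gb\succ0$, then
\begin{equation}
\|Y(\cdot,d)\|_\infty\le\sqrt2\,\eta\coth(d\mu_0/2).\label{eq:gain2}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The first clause follows from \eqref{eq:fold}, \eqref{eq:Yc} and Lemma~\ref{lem:quad}. For the second, apply Lemma~\ref{lem:decay} to each term of
\begin{align*}
Y_\pm&=Y_c+2\sum_{m\ge1}(\pm1)^mY_ce^{-md\Gamma},\\
B_d^{-1}&=2\sum_{m\ge0}Y_ce^{-(2m+1)d\Gamma}.
\end{align*}

Suppose $\Rb\succ0$. For $t>0$, the inequality $\frac t{t+\xi}\le\frac{1+t}{1+\xi}$ shows that $\|y(t)\|/(1+t)$ is bounded. Also, $z(t)\succeq\Lb t+\Rb$, so $\lmin(z(t))/(1+t)$ is bounded away from zero. Lemma~\ref{lem:mean} then gives $\eta<\infty$. The upper bounds in \eqref{eq:gain} and \eqref{eq:gain2} follow from \eqref{eq:pt1} and \eqref{eq:pt2}, because $h(s)\le\sqrt2\,\eta$, $r(s)\ge r_0$ and $\mu(s)\ge\mu_0$.

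For the lower bounds, allow any $\Rb\succeq0$ and take $s=t>0$. Then $X:=Y_c(t)\succ0$ and $\hat\Gamma:=X^{1/2}\Gamma X^{-1/2}=X^{1/2}zX^{1/2}\succ0$. Hence
\begin{equation}
Y_+(t,d)=X^{1/2}\coth(d\hat\Gamma/2)X^{1/2}\succeq X.\label{eq:realaxis}
\end{equation}
Every $F(t,k)$ is positive definite, so keeping only the term $m=0$ in Lemma~\ref{lem:modal} gives $Y_+(t,d)\succeq\frac2dz(t)^{-1}$. By dominated convergence, $z(t)\to\Rb$ as $t\to0^+$. This proves the lower bound in \eqref{eq:gain}, and shows that $Y$ is unbounded when $\Rb$ is singular.
\end{proof}

For a constant passive line with $\Rb\succ0$, Lemma~\ref{lem:mean} makes these bounds explicit:
\begin{equation}
\eta^2\le\max\{\lmax(\Lb^{-1}\Cb),\lmax(\Rb^{-1}\Gb)\}.\label{eq:eta}
\end{equation}
Indeed, if $\lambda$ is the right-hand side, then $y(t)\preceq\lambda z(t)$ for all $t>0$.

\subsection{Implications of bounds}
A shift of $s$ accommodates the indefinite $\Rb$ and $\Gb$ allowed in~\cite{source}.

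\begin{corollary}\label{cor:const}
Under Assumption~\ref{ass:const} alone, let
\begin{equation*}
\beta>\alpha_*:=-\min\{\lmin(\Lb^{-1}\Rb),\lmin(\Cb^{-1}\Gb)\}.
\end{equation*}
Then, whenever $\Re s\ge\beta$ and $d>0$,
\begin{equation}
\|Y(s,d)\|\le\sqrt2\,\eta_\beta\coth\big(d\tau_-(\beta-\alpha_*)/2\big),\label{eq:shift}
\end{equation}
where $\eta_\beta:=\max\{\lmax(\Lb^{-1}\Cb),\lmax(z(\beta)^{-1}y(\beta))\}^{1/2}$.
\end{corollary}
\begin{proof}
The function $Y(\cdot+\beta,d)$ is the admittance of the constant passive line with resistance $z(\beta)\succeq(\beta-\alpha_*)\Lb$ and conductance $y(\beta)\succeq(\beta-\alpha_*)\Cb$. For that line, $\mu_0\ge\tau_-(\beta-\alpha_*)$ by Lemma~\ref{lem:mu}. So \eqref{eq:gain2} and \eqref{eq:eta} give \eqref{eq:shift} for $\Re s>\beta$. As $\beta>\alpha_*$ is arbitrary, $Y(\cdot,d)$ is analytic for $\Re s>\alpha_*$, and the bound extends to $\Re s=\beta$.
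\end{proof}

The half-planes in~\cite[Theorem 3]{source} lie to the right of an abscissa $\alpha$ such that $z(t),y(t)\succ0$ for $t>\alpha$~\cite[Corollary 1]{source}. Thus $\alpha\ge\alpha_*$, and \eqref{eq:shift} applies wherever \eqref{eq:oldY} does. Its right-hand side is independent of $s$ and decreases with $d$.

\begin{remark}[Causality]
The concluding section of~\cite{source} describes the immittance matrices as non-causal. This does not follow from the upper bounds proved there. By Theorem~\ref{thm:adm}, the admittance of a passive line with $\Rb\succ0$ is both causal and $\mathcal L_2$-stable.
\end{remark}

The transfer from one end to the other also contains a pure delay. Such delays are routinely extracted in line simulation~\cite{grivet}, and \eqref{eq:pt3} shows that what remains is causal and stable.

\begin{corollary}[Delay]
Under Assumption~\ref{ass:passive} with $\Rb\succ0$, the function $e^{\tau_-ds}B_d(s)^{-1}$ belongs to $\Hi$. If the line is also constant, $\tau_-$ cannot be replaced by a larger number.
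\end{corollary}
\begin{proof}
Use \eqref{eq:gain} for $\Re s\le1$, and \eqref{eq:pt3} with Lemma~\ref{lem:mu} for $\Re s\ge1$. For $t>0$, the smallest eigenvalue of $\Gamma(t)$ is $\mu(t)$. Factoring $B_d^{-1}$ as in \eqref{eq:realaxis} gives
\begin{equation*}
\|B_d(t)^{-1}\|\ge\lmin(Y_c(t))\csch(d\mu(t)).
\end{equation*}
For a constant line, $Y_c(t)\to Y_0\succ0$ and $\mu(t)/t\to\tau_-$ as $t\to\infty$. This proves the second claim.
\end{proof}

\subsection{Sharpness of bounds}
Each term in the upper bound \eqref{eq:gain} is needed, already for constant lines. The term $4n/(r_0d)$ arises when $n$ modes with almost parallel current vectors resonate at one frequency.

\begin{lemma}\label{lem:res}
For any $n\ge1$ and $r,d,\epsilon>0$, there is a constant line with $n$ conductors, $\Rb=r\I_n$, $\Gb=0$ and $\eta\le\epsilon$, such that
\begin{equation*}
\Re\big(e_1^\top Y_+(\j,d)e_1\big)\ge\frac{4n}{rd}-\epsilon.
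\end{equation*}
\end{lemma}
\begin{proof}
Let $U$ be a real invertible matrix with unit columns $u_1,\dots,u_n$, and let $k_l:=2\pi l/d$. For $a>0$, take
\begin{equation*}
\Lb:=aU^{-\top}\diag(k_1^2,\dots,k_n^2)U^{-1},\quad\Cb:=a^{-1}UU^\top.
\end{equation*}
Then $F(\j,k)=(r\I_n+\j T_k)^{-1}$, where $T_k:=\Lb-k^2\Cb^{-1}$ is real symmetric. So
\begin{equation*}
\Hr(F(\j,k))=r(r^2\I_n+T_k^2)^{-1}\succ0.
\end{equation*}
Since $T_{\pm k_l}u_l=0$, we have $\Hr(F(\j,\pm k_l))\succeq u_lu_l^\top/r$. Keeping these $2n$ terms in Lemma~\ref{lem:modal} gives, for every $a$,
\begin{equation*}
\Hr(Y_+(\j,d))\succeq\frac4{rd}\sum_{l=1}^nu_lu_l^\top.
\end{equation*}
Choose the $u_l$ linearly independent and close enough to $e_1$ for the stated inequality to hold. With $U$ fixed, \eqref{eq:eta} gives $\eta=O(1/a)$, so it remains to take $a$ large.
\end{proof}

The factor $\sqrt2$ comes from two conductors whose capacitive and conductive couplings have opposite signs.

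\begin{lemma}\label{lem:two}
For any $\bar\eta,r,d,\epsilon>0$, there is a constant line with two conductors, $\Rb\succeq r\I_2$, $\Gb\succ0$ and $\eta=\bar\eta$, such that
\begin{equation*}
\Re\big(e_1^\top Y_+(\j,d)e_1\big)\ge\sqrt2\,\bar\eta-\epsilon.
\end{equation*}
\end{lemma}
\begin{proof}
For $0<\delta\le\frac12$, start from the positive definite matrices $\Lb=\Rb=\diag(\delta^2,1)$ and
\begin{equation*}
\Cb=\Lb+\delta(1-\delta)\begin{bsmallmatrix}0&1\\1&0\end{bsmallmatrix},\quad
\Gb=\Lb-\delta(1-\delta)\begin{bsmallmatrix}0&1\\1&0\end{bsmallmatrix}.
\end{equation*}
Let $s\in(0,\infty)\cup\{\j\}$ and $q:=(1-\delta)\frac{s-1}{s+1}$. Then $q^2\in(-1,1)$, so $p:=\sqrt{1-q^2}\in(0,\sqrt2)$. We have
\begin{equation*}
zy=(1+s)^2Q,\qquad Q:=\begin{bmatrix}\delta^4&\delta^3q\\\delta q&1\end{bmatrix}.
\end{equation*}
The matrix $Q$ has trace $1+\delta^4$ and determinant $\delta^4p^2\in(0,\frac18)$, so its eigenvalues are positive. Thus $\Gamma=(1+s)\sqrt Q$. By the Cayley--Hamilton theorem, $\sqrt Q=(Q+\delta^2p\I_2)/\chi$, where $\chi:=(1+\delta^4+2\delta^2p)^{1/2}$. Therefore
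\begin{equation*}
Y_c=z^{-1}\Gamma=\frac1\chi\begin{bmatrix}p+\delta^2&\delta q\\\delta q&1+\delta^2p\end{bmatrix},
\end{equation*}
which equals $\diag(p,1)+O(\delta)$ uniformly over these $s$. For $s>0$ we have $p\le1$, whereas $p=\sqrt{1+(1-\delta)^2}$ for $s=\j$. As $\delta\to0$, it follows that $\eta\to1$ and $e_1^\top Y_c(\j)e_1\to\sqrt2$.

Fix $\delta$ so small that $\lambda e_1^\top Y_c(\j)e_1>\sqrt2\,\bar\eta-\epsilon$, where $\lambda:=\bar\eta/\eta$. Replace $(z,y)$ by $(az/\lambda,a\lambda y)$ with $a>0$. This multiplies $Y_c$ by $\lambda$ and $\Gamma$ by $a$, so the new line has $\eta=\bar\eta$. As $a\to\infty$, the smallest eigenvalue of its resistance tends to infinity. Its matrix $Y_+(\j,d)=\lambda Y_c(\j)\coth(ad\Gamma(\j)/2)$ tends to $\lambda Y_c(\j)$. Any large $a$ therefore suffices.
\end{proof}

Both effects can be made to add in a single line.

\begin{theorem}[Worst-case gain]\label{thm:sharp}
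For $\bar\eta,r,d>0$, let $W_n$ be the supremum of $\|Y(\cdot,d)\|_\infty$ over all constant passive lines with $n$ conductors, $\Rb\succeq r\I_n$ and $\eta\le\bar\eta$. Then
\begin{equation}
\frac{4n}{rd}\le W_n\le\sqrt2\,\bar\eta+\frac{4n}{rd}\label{eq:W1}
\end{equation}
for every $n\ge1$, and
\begin{equation}
W_n\ge\sqrt2\,\bar\eta+\frac{4(n-2)}{rd}\label{eq:W2}
\end{equation}
for every $n\ge2$. The same inequalities hold for the supremum over all passive lines with these constraints.
\end{theorem}
\begin{proof}
The upper bound is \eqref{eq:gain}, and covers all passive lines. By continuity on $\Omega$ and \eqref{eq:fold},
\begin{equation*}
\|Y(\cdot,d)\|_\infty\ge\Re\big(e_1^\top Y_+(\j,d)e_1\big).
\end{equation*}
So Lemma~\ref{lem:res} completes \eqref{eq:W1}, and Lemma~\ref{lem:two} gives \eqref{eq:W2} for $n=2$.

Let $n\ge3$ and $0<\epsilon<\min\{1,\bar\eta/2\}$. Take line 1 from Lemma~\ref{lem:two}, with $\eta_1=\bar\eta-2\epsilon$ and $\Rb_1\succeq r(1+1/\epsilon)\I_2$. Take line 2 from Lemma~\ref{lem:res}, with $n-2$ conductors, $\eta_2\le\epsilon$ and $\Rb_2=r(1+2\epsilon)\I_{n-2}$. Define a constant passive line by
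\begin{gather*}
z:=U^{-\top}\diag(z_1,z_2)U^{-1},\quad y:=U\diag(y_1,y_2)U^\top,\\
U:=\begin{bmatrix}\I_2&e_1e_1^\top\\0&\epsilon\I_{n-2}\end{bmatrix}.
\end{gather*}
For $x=(x_1,x_2)\in\R^2\times\R^{n-2}$,
\begin{equation*}
\|Ux\|^2\le(1+1/\epsilon)\|x_1\|^2+(1+\epsilon+\epsilon^2)\|x_2\|^2.
\end{equation*}
Hence $rU^\top U\preceq\diag(\Rb_1,\Rb_2)$, which means $\Rb\succeq r\I_n$.

Next, $F=U\diag(F_1,F_2)U^\top$. By Lemma~\ref{lem:modal}, the same relation holds for $Y_c$ and for $Y_+$. The two block columns of $U$ have squared norms $1$ and $1+\epsilon^2$, so $\eta\le\eta_1+(1+\epsilon^2)\eta_2\le\bar\eta$. Finally, $U^\top e_1=(e_1,e_1)$, so the upper left entry of $Y_+$ is the sum of those of the two lines. Thus
\begin{equation*}
W_n\ge\sqrt2(\bar\eta-2\epsilon)+\frac{4(n-2)}{(1+2\epsilon)rd}-2\epsilon.
\end{equation*}
Let $\epsilon\to0$.
\end{proof}

For $n\ge2$, the upper bound exceeds $W_n$ by at most $8/(rd)\le2W_n/n$. It is therefore within a factor $1+2/n$ of the worst case.

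\begin{corollary}[Optimal constants]\label{cor:opt}
Fix $n\ge1$, $d>0$ and $K_1,K_2\ge0$. Suppose $\|Y(\cdot,d)\|_\infty\le K_1\eta+K_2/(r_0d)$ for every constant passive line with $n$ conductors and $\Rb\succ0$. Then $K_2\ge4n$. If $n\ge2$, then also $K_1\ge\sqrt2$.
\end{corollary}
\begin{proof}
The hypothesis gives $W_n\le K_1\bar\eta+K_2/(rd)$. Let $\bar\eta\to0$ in \eqref{eq:W1}, and $r\to\infty$ in \eqref{eq:W2}.
\end{proof}

The constant $\sqrt2$ in \eqref{eq:gain2} cannot be lowered either, because $\mu_0\to\infty$ as $a\to\infty$ in the proof of Lemma~\ref{lem:two}.

\section{The impedance matrix}\label{sec:imp}
Following~\cite{source}, we treat $Z:=Y^{-1}$ through the \emph{dual line} $z':=y$, $y':=z$. Each of Assumptions~\ref{ass:const} and~\ref{ass:passive} is preserved by this exchange. For a passive line and $s\in\C^+$, \eqref{eq:ric} gives $yz=Y_c\Gamma^2Y_c^{-1}$. Hence
\begin{equation*}
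\Gamma'=Y_c\Gamma Y_c^{-1},\qquad Y_c'=Y_c^{-1},\qquad Y'_\pm=Y_\mp^{-1}.
\end{equation*}
So $Z(\cdot,d)$ exists and is analytic on $\C^+$, and $\|Z(s,d)\|=\|Y'(s,d)\|$.

\begin{theorem}[Impedance]
Under Assumption~\ref{ass:passive}, let $d>0$, $g_0:=\lmin(\Gb)$ and $\eta':=\sup_{t>0}\|Y_c(t)^{-1}\|$.
\begin{enumerate}
\item $Z(\cdot,d)\in\Hi$ if and only if $\Gb\succ0$. In that case $\eta'<\infty$ and
\begin{equation*}
\max\Big\{\eta',\frac2{g_0d}\Big\}\le\|Z(\cdot,d)\|_\infty\le\sqrt2\,\eta'+\frac{4n}{g_0d}.
\end{equation*}
In the sense of Corollary~\ref{cor:opt}, the constant $4n$ is optimal for all $n$, and $\sqrt2$ is optimal for $n\ge2$.
\item If $\Rb,\Gb\succ0$, then $\|Z(\cdot,d)\|_\infty\le\sqrt2\,\eta'\coth(d\mu_0/2)$.
\end{enumerate}
Under Assumption~\ref{ass:const} alone, \eqref{eq:shift} holds for $Z$, with $\eta_\beta$ computed for the dual line.
\end{theorem}
\begin{proof}
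Apply Theorem~\ref{thm:adm} and Corollaries~\ref{cor:const} and~\ref{cor:opt} to the dual line. The numbers $\mu_0$, $\tau_-$ and $\alpha_*$ are unchanged by duality.
\end{proof}

\section{Conclusion}\label{sec:concl}
For a uniform passive line with positive definite resistance, the gain of the admittance matrix is at most $\sqrt2\,\eta+4n/(r_0d)$. The first term bounds the response of an infinitely long line, and the second bounds the resonances caused by its ends. Both constants are optimal for $n\ge2$, and the frequency dependence allowed by Assumption~\ref{ass:passive} increases neither. The impedance matrix obeys the dual bound when the conductance is positive definite. For constant parameters, the chain and ABCD matrices grow at the exact rate $\tau_+|d|$ in $|\Re s|$.

We have not determined the exact value of $W_n$ within the interval left by Theorem~\ref{thm:sharp}. The proofs also rely on uniformity of the line, so optimal bounds for spatially varying parameters are not addressed.

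\begin{thebibliography}{99}
\bibitem{paul} C. R. Paul, \emph{Analysis of Multiconductor Transmission Lines}, 2nd ed. Wiley, 2007.
\bibitem{source} D. Selvaratnam, A. Moreschini, A. Das, T. Parisini, and H. Sandberg, ``Frequency-domain bounds for the multiconductor Telegrapher's equation,'' arXiv preprint, 2025.
\bibitem{civalleri} P. P. Civalleri, ``On the formal theory of nonuniform transmission lines,'' \emph{IEEE Trans. Circuit Theory}, vol. 18, 1971.
\bibitem{zwart} H. Zwart, Y. Le Gorrec, B. Maschke, and J. Villegas, ``Well-posedness and regularity of hyperbolic boundary control systems on a one-dimensional spatial domain,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 16, pp. 1077--1093, 2010.
\bibitem{gernandt} H. Gernandt and D. Hinsen, ``Stability and passivity for a class of distributed port-Hamiltonian networks,'' arXiv:2212.02792.
\bibitem{bibo} F. L. Schwenninger and A. A. Wierzba, ``BIBO stability of 1-D hyperbolic boundary control systems,'' arXiv:2410.12697.
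\bibitem{drury} S. Drury, ``Principal powers of matrices with positive definite real part,'' \emph{Linear Multilinear Algebra}, vol. 63, pp. 296--301, 2015.
\bibitem{linsun} M. Lin and F. Sun, ``A property of the geometric mean of accretive operators,'' \emph{Linear Multilinear Algebra}, vol. 65, pp. 433--437, 2017.
\bibitem{bedrani} Y. Bedrani, F. Kittaneh, and M. Sababheh, ``From positive to accretive matrices,'' arXiv:2002.11090.
\bibitem{leveque} R. J. LeVeque and L. N. Trefethen, ``On the resolvent condition in the Kreiss matrix theorem,'' \emph{BIT}, vol. 24, pp. 584--591, 1984.
\bibitem{spijker} M. N. Spijker, ``On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem,'' \emph{BIT}, vol. 31, pp. 551--555, 1991.
\bibitem{wegert} E. Wegert and L. N. Trefethen, ``From the Buffon needle problem to the Kreiss matrix theorem,'' \emph{Amer. Math. Monthly}, vol. 101, pp. 132--139, 1994.
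\bibitem{higham} N. J. Higham, \emph{Functions of Matrices: Theory and Computation}. SIAM, 2008.
\bibitem{folded} B. Gustavsen and A. Semlyen, ``Admittance-based modeling of transmission lines by a folded line equivalent,'' \emph{IEEE Trans. Power Del.}, vol. 24, no. 1, 2009.
\bibitem{antonini} G. Antonini, ``A dyadic Green's function based method for the transient analysis of lossy and dispersive multiconductor transmission lines,'' \emph{IEEE Trans. Microw. Theory Techn.}, vol. 56, no. 4, 2008.
\bibitem{grivet} S. Grivet-Talocia, H.-M. Huang, A. E. Ruehli, F. Canavero, and I. M. Elfadel, ``Transient analysis of lossy transmission lines: An efficient approach based on the method of characteristics,'' \emph{IEEE Trans. Adv. Packag.}, vol. 27, pp. 45--56, 2004.
\end{thebibliography}

\end{document}
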